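# Bluffing a Rational Homicidal Chauffeur: The Value of a Vanishing Uncertainty in the Evader's Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Homicidal Chauffeur game, a car with bounded turn rate chases a slower but agile evader. By hiding its top speed, the evader can gain time against a pursuer that trusts the speeds it has seen. We ask what remains of this gain when the pursuer expects deception and both players may use randomized, history-dependent strategies. We answer this in the limit where the possible top speeds approach a common value, for an explicit part of the classical parameter range. First, we show that the uncertainty has no value in the limit, except possibly on the barrier. Second, for two possible speeds, we determine the limiting value on the barrier in terms of the one-sided limits of the full information value, and construct asymptotically optimal strategies. Where deception pays, the fast evader hides its speed and the slow evader bluffs. Finally, for an interval of speeds, we give a lower bound on the regret of every pursuer that is sharp as the interval shrinks. The gain from deception and the regret bound are strictly positive on an outer arc of the barrier. They have closed forms as the evader's speed tends to zero.

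**Index Terms:** Differential games, Deception, Incomplete information, Pursuit-evasion.

## I. Introduction

The Homicidal Chauffeur game (HCG) sets a pursuer with a minimum turning radius against a slower evader that can turn instantly [2]–[4]. Its best known feature is the barrier. On one side of this curve the pursuer turns and captures directly. On the other side the evader can sidestep, and the pursuer must first swerve away.

Mahapatra, Jha, Dorothy and Bopardikar [1] observed that the dependence of the barrier on the evader's speed creates room for deception. In a numerical example, their evader starts between two barriers, moves slowly at first, and delays capture. Their pursuer, however, takes the largest speed seen so far to be the true bound. This leaves open whether the gain belongs to the game or only to that estimator.

Hidden speeds can force a defender to guess in turret and reach-avoid games [5], [6]. Moving slowly along the heading of a faster agent, which we also use, appears in [5]. Pooling followed by revelation is studied for linear-quadratic games, within a restricted class of strategies, in [7]. A capture law that needs no speed estimate is given in [8], for capture radii larger than the turning radius. General theory characterizes the values of finite-horizon differential games with private payoffs [9], [10], but does not evaluate the present game.

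Our analysis leads to a stopping game in which a weak player imitates a strong one. That idea goes back to reputation models [11], and randomized stopping under asymmetric information is developed in [12], [13]. Our regularity proof adapts Soner's method for state constraints [14].

In this paper no estimator is prescribed. Under Assumption 1 below, we obtain three results. First, the full information value is continuous in the state and parameters off the barrier, and has continuous one-sided limits on it (Theorem 1). Second, we solve the two-speed Bayesian game in the limit of a vanishing speed gap (Theorem 2). Finally, we find the limiting minimax regret for a continuum of speeds (Theorem 3). Proposition 1 identifies initial states at which no pursuer can remove the gain from deception, however small the uncertainty is.

## II. Preliminaries: The Full Information Game

### A. Problem Formulation

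The pursuer $P$ has unit speed and unit turning radius. We attach the frame to $P$, with the $y$-axis along its heading, and measure angles clockwise from that axis. The position $z=(x,y)$ of the evader $E$ obeys

$$\dot z=u\,z^\perp-(0,1)+v,\qquad z^\perp=(-y,x),\quad |u|\le1,\quad |v|\le\nu. \tag{1}$$

The capture time $t_f$ is the first time at which $|z|\le l$. It is minimized by $P$ and maximized by $E$.

**Definition 1 (Strategy).** At each of its decision times, a *pure strategy* uses the past controls of both players to choose its next decision time and its own measurable control until then. Decision times may not accumulate. A *mixed strategy* is a private lottery over finitely many pure strategies.

Any two pure strategies generate a unique play. With $P$ and $E$ ranging over pure strategies, put

$$V(z;\nu,l)=\inf_P\sup_{v(\cdot)}t_f,\qquad V_E(z;\nu,l)=\sup_E\inf_{u(\cdot)}t_f .$$

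The continuation of a strategy after any history is again a strategy, so guarantees can be concatenated. A strategy also fixes its control in advance on each interval. Hence $E$ may use instantaneous feedback when we bound $V$ from below, and $P$ may know $v(t)$ when we bound $V_E$ from above.

We use the alternative theorem of Krasovskii and Subbotin [15]. For separated dynamics such as (1), a closed target and a horizon $T$, either a sampled feedback of $E$ avoids a neighborhood of the target up to time $T$, or sampled feedbacks of $P$ reach every neighborhood of it by time $T$. Therefore

$$V(z;\nu,l')\le V_E(z;\nu,l)\le V(z;\nu,l)\qquad(l'>l). \tag{2}$$

Moreover, $P$ can play against a virtual evader whose velocity is the true one truncated to speed $\nu$. Thus, if $V(z;\nu,l)<T$,

$$V(z';\nu',l')\le V(z;\nu,l)\quad\text{whenever}\quad l'\ge l+|z-z'|+T(\nu'-\nu)_+. \tag{3}$$

Fix a nominal speed $\mu\in(0,1)$, and write

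$$\beta=\arcsin\mu,\quad s=\cos\beta,\quad\bar\phi=\tfrac\pi2-\beta,\quad\tau_e=\pi+2\beta,\quad l_*=s+\mu\beta-1 .$$

**Assumption 1.** $\ \max\{l_*,\ \mu-s\}<l<\min\{s,\ \mu(\pi+2\beta-2\tan\beta)\}$.

Here $l>l_*$ is Isaacs' capture condition, and $l<s$ defines the classical case used in [1]. The other two inequalities are restrictions needed in our proofs. The assumption is in force throughout. It is open in $l$ and implies $l<\mu\pi$. Both pairs $(\mu,l)=(0.2,0.5)$ and $(0.3,0.5)$ from the example in [1] satisfy it.

### B. Barrier and Tangent Coordinates

The following coordinates come from Isaacs' solution [2]. Let $n(\psi)=(\sin\psi,\cos\psi)$, with derivative $n'(\psi)$. The right turning circle has center $C=(1,0)$ and points $c(\sigma)=(1-\cos\sigma,\sin\sigma)$. We write $\phi$ for the bearing of $z$, and continue all angles along trajectories.

Put $\psi=\bar\phi+\tau$ and $r=s-m+\mu\tau$. Where $r>0$, the *barrier coordinates* $(\tau,m)$ are given by

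$$z=c(\tau)+(m-\mu\tau)\,n(\psi)=C-r\,n(\psi)-\mu\,n'(\psi).$$

Then $dz=n\,dm-r\,n'd\tau$. With $S=\mu-\cos\psi$ and $\gamma=1-\sin\psi/r$, equation (1) becomes

$$\dot m=S(1-u)-\mu+v\cdot n(\psi),\qquad\dot\tau=-1+\gamma(1-u)-\frac{v\cdot n'(\psi)}r. \tag{4}$$

Note that $S>0$ for $0<\tau<\tau_e$, and that $z=m\,n(\bar\phi)$ at $\tau=0$.

Outside the right turning circle, the *tangent coordinates* $(\sigma,d)$ are given by $z=c(\sigma)+d\,n(\sigma)$ with $d\ge0$. The length $L=\sigma+d$ satisfies $\nabla L=n(\sigma)$, and $\dot L=-1+v\cdot n(\sigma)$ when $u=1$. The two systems are related by

$$d^2=r^2-s^2,\qquad\sigma=\tau-\arctan d-\Big[\arctan\frac\mu s-\arctan\frac\mu r\Big]. \tag{5}$$

**Definition 2 (Barrier and ray).** The *barrier* consists of the points $b(\tau)$ with coordinates $(\tau,l)$, $0\le\tau\le\tau_e$. Its *tip* is $b(\tau_e)$. The *ray* is the set $\{\tau=\tau_e,\ m\le l\}$, on which $z=(r+s)(s,-\mu)$. Both have mirror images in the $y$-axis.

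**Lemma 1.**

(a) Along the barrier, $x>0$ and $|z|$ is strictly increasing.

(b) If $\mu\tau>m$, then $d>0$ and $d+\mu\sigma>m$.

(c) On the ray, and on the barrier for $\tau>l/\mu$, we have $0<\sigma\le\pi$ and $d+\mu\sigma>l$.

(d) If $\sigma=0$, then $m\le l_*$.

*Proof.* (a) We have $\partial_\tau|z|^2=2rS$ and $\partial_\tau x=-r\cos\psi$. So $x$ is least either at $\psi=\pi/2$, where $x=l-l_*>0$, or at the tip, where $x=(2s-l+\mu\tau_e)s>2$ by Assumption 1.

(b) Here $r>s$, and the bracket in (5) is at most $\mu(r-s)$. Hence $d+\mu\sigma-m\ge(1-\mu)d+(1-\mu^2)(r-s)>0$.

(c) The angle $\sigma$ starts at $l/\mu$ and cannot vanish, because $x>0$. Also $\sigma\le\tau<2\pi$. If $\tau\ge\pi$, then $x>2$: this holds at $b(\pi)$ and on the ray, and between them $x$ rises and then falls. Since $x=1-\cos\sigma+d\sin\sigma$, this forces $\sigma\le\pi$. The last inequality follows from (b) on the barrier. On the ray, $y<0$ gives $d>\tan(\pi-\sigma)\ge\pi-\sigma$, so $d+\mu\sigma>\mu\pi>l$.

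(d) Along the positive $y$-axis, $\psi$ increases from $\bar\phi$ to $\pi$, and $\partial_ym=\cos\psi$. The maximum of $m$ is at $\psi=\pi/2$, where $r=1$ and $m=l_*$. ∎

**Definition 3 (Wall, rear and front regions).** The *wall* consists of the two barriers and the rear arc $\{|z|=l,\ \bar\phi\le\phi\le2\pi-\bar\phi\}$. Together with the rays, it forms a simple curve that splits the plane into two open sets. The *rear region* $\Omega$ is the one not containing the origin. The *front region* $F$ is the other one, with the closed capture disk removed.

The wall is a $C^{1,1}$ curve. Near it, let $\rho-l$ be the signed distance to it, positive in $\Omega$. Then $\rho=m$ beside the barrier and $\rho=|z|$ beside the rear arc.

**Definition 4 (Direct capture time).** Near the barrier, for $\tau\ge0$, put

$$D(\tau,m)=\begin{cases}\tau,&\mu\tau\le m,\\ (L-m)/(1-\mu),&\mu\tau\ge m.\end{cases}$$

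Write $D(\tau)=D(\tau,l)$ and $f(\tau)=D(\tau)-\tau$.

The function $D$ is continuous, and $f=0$ on $[0,l/\mu]$. The controls $u=1$, $v=\mu n(\psi)$ move the state along the barrier with $\dot\tau=-1$. We call this motion *sliding*. Computing $\dot L$ along it gives

$$f'(\tau)=\frac{\mu\,(1-\cos(\psi-\sigma))}{1-\mu}>0\qquad(\tau>l/\mu). \tag{6}$$

Thus $f'$ is the rate at which $E$ loses time by sliding instead of fleeing.

## III. Geometric Analysis of the Value Near the Barrier

Let $U(z)$ and $W(z)$ be the upper and lower limits of $V(z';\nu,l')$ as $(z',\nu,l')\to(z,\mu,l)$. By (2), $V_E$ has the same limits. The function $U$ is upper semicontinuous, and $W$ is lower semicontinuous. Put

$$A(\tau)=U(b(\tau)),\qquad g(\tau)=A(\tau)-\tau,\qquad J=A-D=g-f .$$

The next theorem shows that $A$ is the capture time just behind the barrier and that $J$ is the jump across it.

**Theorem 1.** Under Assumption 1:

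(a) $U(z)=W(z)$ whenever $|z|>l$ and $z$ is on neither barrier.

(b) The restriction of $U$ to $\overline\Omega$ is continuous, and $W(b(\tau))=D(\tau)$.

(c) $A(\tau)\ge A(\tau_e)=D(\tau_e)$, and $g$ is nonincreasing. In particular, $J>0$ on $[0,\tau_e)$.

We prepare the proof with four lemmas.

### A. Sliding, Direct Capture and Flight

**Lemma 2.** Let $\eta$ be small, $\tau(0)\in[0,\tau_e]$, and $|m-l|\le\eta$ on $[0,t]$. Then $\tau(t)=\tau(0)-t+O(\sqrt\eta)$ in each of the following cases:

(a) $u=1$, $|v|\le\mu+\eta$, and $t\le\tau(0)+(s-l)/2$.

(b) $|v-\mu n(\psi)|\le\eta$, and both $\tau(0)$ and $\tau(0)-t$ lie in a fixed compact subset of $(0,\tau_e)$.

*Proof.* In case (a), (4) gives $\int(\mu+\eta-v\cdot n)=O(\eta)$. Since $(v\cdot n')^2\le2(\mu+\eta-v\cdot n)$, the Cauchy–Schwarz inequality gives $\int|v\cdot n'|=O(\sqrt\eta)$. In case (b), (4) gives $\int S(1-u)=O(\eta)$, and $|v\cdot n'|\le\eta$.

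The equation for $\dot\tau$ now proves the claim for as long as $r$, and in case (b) also $S$, stay bounded away from zero. The estimate itself keeps them so. ∎

**Lemma 3.** Let $l'>l_*$ and $m\le l'$.

(a) If $0\le\mu\tau\le m$, then $V_E(z;\mu,l')\le\tau$.

(b) If $\sigma\ge0$, $d>0$ and $d+\mu\sigma>l'$, then $V_E(z;\mu,l')\le(L-l')/(1-\mu)$.

*Proof.* (a) After turning right for time $\tau$, $P$ is at the point $c(\tau)$ of the initial frame. The evader is within $|z-c(\tau)|+\mu\tau=m$ of that point.

(b) Extend $d$, $m$ and $L=|\sigma|+d$ to $\sigma<0$ by mirror symmetry. Let $P$ follow a Filippov solution of $u=\operatorname{sign}\sigma$ while $d+\mu|\sigma|>l'$. Then $\dot L\le-(1-\mu)$ almost everywhere, including on $\{\sigma=0\}$, where $L=y$.

The coordinate $m$ does not increase while $\sigma\ne0$, so Lemma 1(d) gives $m\le l'$ throughout. By (5), $d=0$ implies $\mu|\sigma|=m\le l'$. Thus $d$ cannot vanish before the phase ends.

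Since $L\ge d+\mu|\sigma|$, the phase does end, with $d+\mu|\sigma|=l'$. As in (a), a hard turn then captures within time $|\sigma|=(L-l')/(1-\mu)$. ∎

Taking $l'=m$ in Lemma 3 and using (2) and Lemma 1, we obtain near the barrier

$$V(z;\mu,l')\le D(\tau,m)\qquad(\tau\ge0,\ l'>m). \tag{7}$$

Lemma 3(b) also applies at every sufficiently distant point, where $m<0$. The pursuer can reach such a state by driving straight. Hence $V(z;\mu,l')\le|z|/(1-\mu)+\mathrm{const}$ for $l'$ near $l$. By (3), it follows that

$$U(z)=\lim_{l'\uparrow l}V(z;\mu,l'),\qquad W(z)=\lim_{l'\downarrow l}V(z;\mu,l').$$

**Lemma 4.** If $0<\sigma\le\pi$, $d>0$ and $d+\mu\sigma>l$, then $W(z)\ge(L-l)/(1-\mu)$.

*Proof.* Work in the fixed initial frame, and let $E(t)=z+\mu t\,n(\sigma)$.

For $t\le\sigma$, the vector $E(t)-c(t)$ has direction $n(\chi)$ with $t\le\chi\le\sigma\le\pi$. At each time $t'\le t$, the heading of $P$ makes an angle of at least $\chi-t'$ with $n(\chi)$. So $n(\chi)\cdot P(t)\le n(\chi)\cdot c(t)$. With $\theta=\sigma-t$, this gives

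$$|E(t)-P(t)|^2\ge|E(t)-c(t)|^2=(d+\mu t+\sin\theta)^2+(1-\cos\theta)^2 .$$

If $\theta\le\bar\phi$, then $\sin\theta\ge\mu\theta$, and the distance is at least $d+\mu\sigma>l$. If $\theta\ge\bar\phi$, it is at least $2\sin(\theta/2)\ge s>l$.

For $t\ge\sigma$, projection on $n(\sigma)$ gives $|E(t)-P(t)|\ge L-(1-\mu)t$. Apply these bounds with capture radius $l'\downarrow l$. ∎

**Lemma 5.**

(a) On the ray, including the tip, $U=W=(L-l)/(1-\mu)$.

(b) $V(z;\mu,l')\ge D(\tau_e)$ for all $z\in\overline\Omega$ and $l'<l$.

(c) $W(b(\tau))=D(\tau)$.

*Proof.* (a) Lemmas 1(c) and 4 give the lower bound. Beyond the tip we have $m<l$, and Lemma 3(b) with $l'\uparrow l$ gives the upper bound.

At the tip, let $P$ use $u=-1$ for a short time $h$. There $\sin\psi<0$ and $r>\mu$, so $\dot\tau\ge1-\mu/r>0$. Thus $S$ becomes negative, and $\dot m\le2S$ gives $m(h)\le l-c_0h^2$ for some $c_0>0$. Apply Lemma 3(b) with $l'=l-c_0h^2$, use (2), and let $h\to0$.

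(b) Let $E$ use an admissible Lipschitz feedback equal to $\mu\nabla\rho$ near the wall. Then $\dot\rho=S(1-u)\ge0$ beside the barrier, and $\dot\rho=\mu-\cos\phi\ge0$ beside the rear arc. The state therefore stays in $\overline\Omega$, uncaptured, until it meets a ray. Along the ray, $L$ increases outward, because $z\cdot\nabla L=\sin\sigma+d>0$. By (a), at least $D(\tau_e)$ time remains.

(c) The upper bound is (7). For $\tau>l/\mu$, the lower bound is Lemma 4.

For $0<\tau\le l/\mu$, fix a small $\varepsilon>0$ and then a small $\eta>0$. Let $E$ use $v=\mu n(\psi)$ until time $\tau-\varepsilon$ or until $m=l+\eta$. By Lemmas 2(b) and 1(a), no capture occurs meanwhile if $l'$ is close to $l$. If $m$ reaches $l+\eta$, part (b) for the radius $l+\eta$ leaves at least $\tau_e$ more time. Hence $W(b(\tau))\ge\tau-\varepsilon$. ∎

### B. Continuity on Each Side of the Barrier

The usual comparison argument for state constraints [14] would require $E$ to be able to move strictly away from the wall. This fails on the barrier when $u=1$. The proof uses the form of (4) instead.

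*Proof of Theorem 1.*

**Step 1: viscosity inequalities.** Let $H(z,p)=\mu|p|-p_y-|p\cdot z^\perp|$. For each constant $u$, we have $U(z)\le h+\max_{v(\cdot)}U(z(h))$. For each constant $v$, $|z|>l$ and small $h$, we have $W(z)\ge h+\min_{u(\cdot)}W(z(h))$. Both inequalities follow from the corresponding ones for $V$.

Let $h\to0$. For a smooth function $\varphi$, we get $1+H(z,\nabla\varphi)\ge0$ at every local maximum of $U-\varphi$. Likewise, $1+H(z,\nabla\varphi)\le0$ at every local minimum of $W-\varphi$ with $|z|>l$.

Fix $\kappa\in(0,1)$. The function $H$ is positively homogeneous in $p$, and $|H(z,p)-H(z',p)|\le|z-z'||p|$. The standard doubling of variables [16] therefore shows that $\kappa U-W$ has no local maximum in $|z|>l$. Radial flight gives $W\ge(|z|-l)/(1-\mu)$, so $\kappa U-W\to-\infty$ at infinity.

**Step 2: the front region.** At each point of $\partial F$, the upper limit of $U$ from within $F$ is at most $W$. On the barriers and rays, this follows from (7) and Lemma 5. On the open front arc the limit is zero, since there $\frac d{dt}|z|\le\mu-\cos\phi<0$. Step 1 gives $\kappa U\le W$ in $F$, and letting $\kappa\uparrow1$ gives $U=W$ there.

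**Step 3: doubling at the wall.** For $z\in\overline\Omega$, let $W_\Omega(z)$ be the lower limit of $W$ from within $\Omega$. Suppose that $\kappa U-W_\Omega$ has a positive maximum $\Theta$ over $\overline\Omega$, attained at $\bar z$. By Step 1 and Lemma 5(a), $\bar z$ lies on the wall and is not a tip. By symmetry, we may take it in $x\ge0$.

Near $\bar z$, use coordinates $(\xi,\zeta)=(\tau,m)$ if $\bar z=b(\tau)$ with $\tau>0$. Otherwise use $(\xi,\zeta)=(\phi,|z|)$. Distances in Steps 3 and 4 are measured in these coordinates. Nearby points of $\overline\Omega$ have $\zeta\ge l$.

Choose $z_k\in\Omega$ with $z_k\to\bar z$ and $W(z_k)\to W_\Omega(\bar z)$. If $\bar z=b(0)$, we may also require $\phi(z_k)>\bar\phi$. Indeed, under $v=\mu\nabla\rho$, the value of $\rho$ does not decrease, and the velocity near $b(0)$ is $(s-ul)\,n'(\bar\phi)+o(1)$. Since $s>l$, every trajectory from $z_k$ is in $\{\phi>\bar\phi\}$ after the time $|z_k-\bar z|^{1/2}$. By concatenation, one of these endpoints has $W\le W(z_k)$, and it can replace $z_k$.

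Put $a_k=|z_k-\bar z|$, and consider

$$\kappa U(z)-W(z')-\frac{|z-z'|^2}{a_k}-|z-\bar z|^2-\frac{\varepsilon_k}{\zeta'-\zeta}-\frac{\varepsilon_k}{\phi'-\bar\phi},$$

where the last term is present only if $\bar z=b(0)$. Maximize this over pairs in a small closed neighborhood of $\bar z$ for which $z\in\overline\Omega$ and the denominators are positive. These conditions force $z'\in\Omega$.

Choose $\varepsilon_k>0$ so small that the value at $(\bar z,z_k)$ tends to $\Theta$. By semicontinuity, the maximizers satisfy

$$z,z'\to\bar z,\qquad|z-z'|^2/a_k\to0,\qquad U(z)\to U(\bar z).$$

Near $\bar z$ but outside $\overline\Omega$, the function $U$ is below $U(\bar z)$ by a fixed amount. Indeed, it is zero in the open capture disk. In front of the barrier, (7) gives $U\le D(\tau)+o(1)$, whereas $U(\bar z)\ge D(\tau_e)$ by Lemma 5(b). The maximum in $z$ is therefore a local maximum in the whole plane.

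Step 1 now gives

$$\kappa+H(z,p)\ge o(1),\qquad1+H\big(z',p+(e,0)\big)\le0, \tag{8}$$

where $H$ is written in the chosen coordinates and

$$p_\xi=\frac{2(\xi-\xi')}{a_k},\qquad p_\zeta=\frac{2(\zeta-\zeta')}{a_k}+\frac{\varepsilon_k}{(\zeta'-\zeta)^2}.$$

Here $e>0$ if $\bar z=b(0)$, and $e=0$ otherwise. Writing $p_\zeta^-$ for the negative part of $p_\zeta$, we have

$$|z-z'|\,(|p_\xi|+p_\zeta^-)\to0. \tag{9}$$

**Step 4: the contradiction.** We show that $e$ can be dropped from (8), and that $H(z,p)-H(z',p)\le o(1)$. This contradicts $\kappa<1$.

In barrier coordinates,

$$H=2\min\{0,\ Sp_\zeta+\gamma p_\xi\}-p_\xi+\mu\Big(\sqrt{p_\zeta^2+p_\xi^2/r^2}-p_\zeta\Big).$$

The last term differs at $z$ and $z'$ by $O(|z-z'||p_\xi|)$. Since $S$ is bounded away from zero, there is a constant $C_1$ such that both minima vanish if $p_\zeta\ge C_1|p_\xi|$. Otherwise $|p_\zeta|\le C_1|p_\xi|+p_\zeta^-$. In either case (9) gives the claim.

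In polar coordinates,

$$H=(\mu-\cos\phi)\,p_\zeta+\Big(\frac{\sin\phi}\zeta\,p_\xi-|p_\xi|\Big)+\mu\Big(\sqrt{p_\zeta^2+p_\xi^2/\zeta^2}-p_\zeta\Big).$$

Near $b(0)$ this is nondecreasing in $p_\xi$, because $s>l$ and $s+l>\mu$. So $e$ can be dropped, and $H(z',p)\le-1$. By (9), only the first term needs attention, and only when $p_\zeta>0$.

- If $\bar z$ is interior to the rear arc, then $\mu-\cos\phi'$ is bounded below by a positive constant. So $H(z',p)<0$ gives $p_\zeta=O(|p_\xi|)$, and (9) applies.
- If $\bar z=b(0)$, the first and third terms of $H(z',p)$ are nonnegative, so the second is negative. Since $\sin\phi'>\zeta'$, this forces $p_\xi<0$, that is, $\phi<\phi'$. The first terms then differ by $(\cos\phi'-\cos\phi)\,p_\zeta<0$.

Letting $\kappa\uparrow1$, we obtain $U\le W_\Omega$ on $\overline\Omega$. The reverse inequality is immediate. So $U=W_\Omega$ is both upper and lower semicontinuous on $\overline\Omega$. With Step 2 and Lemma 5, this proves (a) and (b).

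**Step 5: monotonicity.** Lemma 5 gives $A\ge A(\tau_e)=D(\tau_e)$. Let $0\le\tau'<\tau<\tau_e$, and start at $b(\tau)$ with capture radius $l-\eta/2$. Let $P$ turn right and check $m$ at intervals of length $\eta$. It stops when $m\le l-\eta$, or at time $\tau-\tau'$.

By Lemma 2(a), the state at the stopping time $t$ is within $o(1)$ of $b(\tau-t)$ as $\eta\to0$. Pass to a subsequence along which $t$ converges. If the limit is $\tau-\tau'$, the remaining time is at most $A(\tau')+o(1)$. Otherwise (7) bounds it by $D(\tau-t)+o(1)$. Hence

$$g(\tau)\le\max\{g(\tau'),f(\tau)\}.$$

Since $g(\tau')\ge D(\tau_e)-\tau'>f(\tau_e)\ge f(\tau)$, this proves (c). ∎

## IV. The Asymmetric Information Game With a Rational Pursuer

### A. Two Possible Speeds

**Assumption 2.** The evader's speed bound is $\mu_1$ with probability $q\in(0,1)$, and $\mu_2<\mu_1$ otherwise. Only $E$ learns the outcome. Both players use mixed strategies, and the payoff is the expected capture time.

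We call the two types *fast* and *slow*. Let $\mathcal V^+$ and $\mathcal V^-$ be the upper (inf-sup) and lower (sup-inf) values. We let the speeds approach $\mu$ by setting

$$\mu_2=\mu-\lambda\delta,\qquad\mu_1=\mu+(1-\lambda)\delta,\qquad\lambda\in[0,1)\text{ fixed},\quad\delta\downarrow0 .$$

In this way a state between the barriers of $\mu_2$ and $\mu_1$, as considered in [1], is described by the intermediate speed $\mu$ whose barrier passes through it. For $\tau'\le\tau<\tau_e$, define

$$K(\tau',\tau)=J(\tau')\exp\Big(-\int_{\tau'}^{\tau}\frac{f'}J\Big).$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\delta\downarrow0$.

(a) If $|z_0|>l$ and $z_0$ is on neither barrier, then $\mathcal V^\pm\to V(z_0;\mu,l)$.

(b) Let $z_0=b(\tau_0)$ with $0<\tau_0<\tau_e$. Put $\tau_d=\lambda\tau_0$, $D_0=D(\tau_0)$, $J_0=J(\tau_0)$ and $K=K(\tau_d,\tau_0)$. The full information values of the slow and fast types tend to $D_0$ and $D_0+J_0$, whereas

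$$\boxed{\ \mathcal V^\pm\ \longrightarrow\ D_0+\min\{J_0,\ qK\}.\ }$$

Moreover $K\ge J_0$, with equality if and only if $g(\tau_d)=g(\tau_0)$.

(c) In the setting of (b), if $P$ is restricted to pure strategies, the upper value tends to $D_0+\min\{J_0,qK^\circ\}$, where $K^\circ=g(\tau_d)-f(\tau_0)$. If $\tau_0>l/\mu$ and $K>J_0$, then $K^\circ>K$.

If the type were announced, the expected capture time would tend to $D_0+qJ_0$. Concealment therefore acts as if the probability of a fast evader were multiplied by $K/J_0$ and capped at one.

For the proof, put

$$t_d=\tau_0-\tau_d,\qquad Q(\tau)=\exp\Big(-\int_\tau^{\tau_0}\frac{f'}J\Big).$$

The time $t_d$ is the fast type's deadline. Sliding at speed $\mu_2$ until $t_d$ lowers $m$ by $\lambda\delta t_d$. This equals the amount $(1-\lambda)\delta\tau_d$ that speed $\mu_1$ can restore afterwards.

Differentiation in $\tau$ verifies the identity

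$$\int_\tau^{\tau_0}g\,dQ+Q(\tau)f(\tau)=f(\tau_0). \tag{10}$$

Taking $\tau=\tau_d$ and adding $Q(\tau_d)J(\tau_d)=K$ gives

$$\int_{\tau_d}^{\tau_0}g\,dQ+Q(\tau_d)g(\tau_d)=f(\tau_0)+K. \tag{11}$$

The next two lemmas construct the players' strategies.

**Lemma 6.** The pursuer has a mixed strategy whose expected capture time is at most $D_0+o(1)$ against speed bound $\mu_2$, and at most $D_0+K+o(1)$ against speed bound $\mu_1$. It has a pure strategy with the same guarantees and $K^\circ$ in place of $K$.

*Proof.* Fix a small $\varepsilon>0$, and a constant $N$ with $N-1>D(\tau,m)$ near the barrier. Below, $o(1)$ refers to $\delta\to0$ followed by $\varepsilon\to0$. Extend $f$ and $g$ as constants to $\tau<0$.

The pursuer draws an abort time $T_a\in[0,t_d]\cup\{\infty\}$ with $\Pr(T_a>t)=Q(\tau_0-t)$ for $t\le t_d$. It uses $u=1$ until the first multiple $t$ of $\delta$ at which one of the following holds:

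1. $t\ge T_a$;
2. $E$ has been seen to exceed speed $\mu_2$ on a subset of $[0,t_d+\varepsilon]$ of positive measure;
3. $m\le l-N\delta$.

It then plays $\varepsilon$-optimally against speed $\mu_1$. Only the rounded value of $T_a$ matters, so the lottery is finite.

During the turn, $m=l+O(\delta)$. By Lemma 2(a), $\tau(t)=\tau_0-t+o(1)$. By the definition of $U$ and the continuity of $A$, any stop at time $t$ gives a total time of at most

$$t+A(\tau_0-t)+o(1)=\tau_0+g(\tau_0-t)+o(1).$$

As long as the excess in rule 2 has not occurred, (4) gives, for $t\le\tau_0+\varepsilon$,

$$m(t)\le l-\lambda\delta\min\{t,\,t_d+\varepsilon\}+(1-\lambda)\delta\,(t-t_d-\varepsilon)_+\le l .$$

In that case, if the turn continues until $\tau=0$, capture occurs by time $\tau_0+o(1)$. If rule 3 stops it earlier, then (3) and (7) give

$$V(z;\mu_1,l)\le V\big(z;\mu,l-(N-1)\delta\big)\le D(\tau,m).$$

In both situations the total time is at most $\tau_0+f(\tau_0-t)+o(1)$.

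Now fix a pure strategy of $E$. Until $P$ stops, the play does not depend on $T_a$. Let $t_1$ be the time of stopping or capture when $T_a=\infty$, and put $\tau_1=\max\{\tau_0-t_1,\tau_d\}$.

If rule 2 is not triggered in that play, the expected capture time is at most

$$\tau_0+\int_{\tau_1}^{\tau_0}g\,dQ+Q(\tau_1)f(\tau_1)+o(1)=D_0+o(1)$$

by (10). This covers every slow evader.

Otherwise $t_1\le t_d+\varepsilon+\delta$, and the same bound holds with $g(\tau_1)$ in place of $f(\tau_1)$. Since $g$ is nonincreasing, that bound is largest at $\tau_1=\tau_d$. There (11) gives $D_0+K+o(1)$.

For the pure strategy, take $T_a=\infty$. ∎

**Lemma 7.** The evader can guarantee an expected capture time of at least $D_0+\min\{J_0,qK\}-o(1)$.

*Proof.* On $[\tau_d,\tau_0]$, define

$$M(\tau)=\min\Big\{1,\ \frac{q\,K(\tau_d,\tau)}{J(\tau)}\Big\}.$$

In the Stieltjes sense, $d\log(K(\tau_d,\cdot)/J)=-dg/J\ge0$. So $M$ is continuous and nondecreasing, $M(\tau_d)=q$, and

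$$J\,dM+M\,dg\le0. \tag{12}$$

The slow type draws a break-off point $X\in[\tau_d,\tau_0]$ with $q+(1-q)\Pr(X<\tau)=M(\tau)$. Thus $M(\tau)$ is the total probability, over both types, of not having broken off at $\tau$.

Fix small $\varepsilon,\eta>0$. Here $o(1)$ refers to $\delta\to0$, then $\eta\to0$, then $\varepsilon\to0$. The evader makes its decisions at multiples of $\delta$. Let $t_*$ be the first of these that is at least $t_d-\varepsilon$. To *switch* means to adopt an $\varepsilon$-optimal full information strategy for one's own speed.

Both types start with the sampled feedback $v=\mu_2n(\psi)$ and follow these rules:

1. Up to time $t_*$, either type switches as soon as $m\ge l+\eta$.
2. The slow type also switches as soon as $t\ge\min\{\tau_0-X,\ t_*\}$.
3. If the fast type has not switched by $t_*$, it changes to $v=\mu_1n(\psi)$ and switches as soon as $m>l$.

Before a switch, and up to time $\tau_0-\varepsilon/3$, Lemma 2(b) gives $\tau(t)=\tau_0-t+o(1)$. In particular, there is no capture and $S>0$. Sampling changes $\dot m$ by $O(\delta^2)$. So under rule 3,

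$$m(t)\ge l-\lambda\delta t_*+(1-\lambda)\delta(t-t_*)-O(\delta^2).$$

At $t=\tau_0-\varepsilon/2+O(\delta)$, the right side is at least $l+\delta\varepsilon/2-O(\delta^2)>l$. Hence the fast type does switch.

Any switch at time $t$ guarantees $\tau_0+f(\tau_0-t)-o(1)$, because $W(b(\tau))=D(\tau)$. A switch under rule 1 or rule 3 guarantees the larger amount $\tau_0+g(\tau_0-t)-o(1)$. For rule 1, the state lies in a compact subset of $\Omega$ independent of $\delta$, and Theorem 1(a),(b) applies. For rule 3, the state lies in $\Omega$, and

$$V_E(z;\mu_1,l)\ge V_E(z;\mu,l)\ge W(z)=U(z).$$

Now fix a pure strategy of $P$. Up to $t_*$, all evaders that have not switched generate the same play. Let $t_1$ be the time at which rule 1 applies in that play, or $t_*$ if it never does. Put $\tau_1=\tau_0-t_1$. The expected capture time is then at least $\tau_0+G(\tau_1)-o(1)$, where

$$G(\tau)=\big(1-M(\tau_0)\big)f(\tau_0)+\int_\tau^{\tau_0}f\,dM+M(\tau)g(\tau).$$

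If rule 1 applies, this follows directly from the guarantees above. If it does not, the fast type still receives at least $\tau_0+g(\tau_1)-o(1)$, since $g$ is nonincreasing. The slow evaders remaining at $t_*$ then have total probability $M(\tau_1)-q=o(1)$.

By (12), $dG=J\,dM+M\,dg\le0$. Therefore

$$G(\tau_1)\ge G(\tau_0)=f(\tau_0)+M(\tau_0)J_0=f(\tau_0)+\min\{J_0,qK\}.\qquad∎$$

*Proof of Theorem 2.* (a) We have $V_E(z_0;\mu_2,l)\le\mathcal V^-\le\mathcal V^+\le V(z_0;\mu_1,l)$. Apply Theorem 1(a).

(b) The pure strategy of Lemma 6 and the equality $W(z_0)=D_0$ give $V(z_0;\mu_2,l)\to D_0$. For any $\nu>\mu$, the feedback $v=\nu n(\psi)$ enters $\Omega$ immediately. By Theorem 1,

$$V(z_0;\nu,l)\ge A(\tau_0)\qquad(\nu>\mu). \tag{13}$$

With the definition of $U$, this gives $V(z_0;\mu_1,l)\to A(\tau_0)=D_0+J_0$.

The pursuer can either treat $E$ as fast from the start or use Lemma 6. Hence $\limsup\mathcal V^+\le D_0+\min\{J_0,qK\}$. Lemma 7 gives the matching bound on $\mathcal V^-$.

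By (11), $f(\tau_0)+K$ is an average of $g$ over $[\tau_d,\tau_0]$, with positive weight at $\tau_d$. Since $g$ is nonincreasing, this proves $K\ge J_0$ and the condition for equality.

(c) The upper bound follows in the same way from the pure strategy of Lemma 6. Conversely, fix a pure strategy of $P$ and consider the common play in Lemma 7. If rule 1 applies, both types follow that play and receive at least $A(\tau_0)-o(1)$. Otherwise, the slow type switches at once and receives $D_0-o(1)$, while the fast type receives $D_0+K^\circ-o(1)$.

Finally, let $\tau_0>l/\mu$ and $K>J_0$. By (6), the average in (11) puts positive weight near $\tau_0$, where $g<g(\tau_d)$. Hence $K<K^\circ$. ∎

**Remark 1.** When $K>J_0$, both types deceive. The fast type hides its speed until its deadline. With positive probability, the slow type begins a sidestep that it cannot complete, which gives the fast type its cover. If $qK\ge J_0$, the pursuer can do no better in the limit than to treat the evader as fast. If $qK<J_0$, it turns in and aborts at the hazard rate $f'/J$. By (10), this rate leaves the slow type indifferent between bluffing and fleeing.

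### B. A Continuum of Speeds

We now drop the prior. Let $I$ be an interval of speed bounds on which $V(z_0;\cdot,l)$ is finite. The *minimax regret* is

$$R(I)=\inf_P\ \sup_{\nu\in I}\Big[\sup_{E:\,|v|\le\nu}\mathbb E\,t_f-V(z_0;\nu,l)\Big],$$

where $P$ ranges over mixed strategies.

**Theorem 3.** Let Assumption 1 hold, let $z_0=b(\tau_0)$ with $0<\tau_0<\tau_e$, and put

$$R_0=J(\tau_0)\Big(1-\frac{J(\tau_0)}{K(0,\tau_0)}\Big).$$

Then $R(I)\ge R_0$ for every such interval with $\mu$ in its interior, and $R(I)\to R_0$ as these intervals shrink to $\mu$.

*Proof.* Take $\lambda=0$, so that $K=K(0,\tau_0)$. For small $\delta$, the interval contains $\mu$ and $\mu+\delta$. Hence

$$R(I)\ge\mathcal V^+-(1-q)V(z_0;\mu,l)-qV(z_0;\mu+\delta,l).$$

By Theorem 2, the right side tends to $\min\{J_0,qK\}-qJ_0$. Its supremum over $q$ is $R_0$.

Conversely, let $I\subset[\mu-\delta,\mu+\delta]$. With probability $J_0/K$, let $P$ use the mixed strategy of Lemma 6. Otherwise let it play against speed $\mu+\delta$ from the start.

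For $\nu\le\mu$, the expected capture time is at most $D_0+R_0+o(1)$, while $V(z_0;\nu,l)\ge D_0-o(1)$. For $\nu>\mu$, it is at most $D_0+J_0+R_0+o(1)$, and (13) applies. ∎

### C. Where Deception Pays

The limiting gain $\min\{J_0,qK\}-qJ_0$ is positive, for every prior $q\in(0,1)$, exactly when $K>J_0$. The same condition with $\lambda=0$ is equivalent to $R_0>0$.

**Proposition 1.**

(a) Under Assumption 1, for each $\lambda\in[0,1)$ there is $\tau_c<\tau_e$ such that $K(\lambda\tau_0,\tau_0)>J(\tau_0)$ for all $\tau_0\in(\tau_c,\tau_e)$.

(b) Let $\mu\to0$ with $(\mu,l)$ satisfying Assumption 1. For fixed $0\le\tau'\le\tau<\pi$, we have $D(\tau)\to\tau$, $J(\tau)\to j(\tau)$ and $K(\tau',\tau)\to j(\tau')$, where

$$j(\tau)=2\pi-2\tau+\alpha(\tau),\qquad\alpha(\tau)=2\arctan\frac{\sin\tau}{2-\cos\tau}.$$

The function $j$ decreases strictly from $2\pi$ to $0$ on $[0,\pi]$.

*Proof.* (a) By Theorem 1(c), $g(\lambda\tau_0)\ge f(\tau_e)+(1-\lambda)\tau_e$. On the other hand, $g(\tau_0)\to f(\tau_e)$ as $\tau_0\uparrow\tau_e$. Apply the equality condition in Theorem 2(b).

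(b) Here $l<\mu\pi\to0$, and $f'\to0$ uniformly by (6). Also $\alpha'=(4\cos\tau-2)/(5-4\cos\tau)<2$ on $(0,\pi]$, which gives the last claim. It remains to prove that

$$A(\tau)\to a(\tau):=2\pi-\tau+\alpha(\tau).$$

Note that $a(0)=2\pi$ and $a'\le1$.

We have $b(\tau)\to c(\tau)$. A left turn of duration $\alpha(\tau)$ carries a stationary point from $c(\tau)$ to $c(2\pi-\tau)$. Turning slightly longer puts it strictly outside the right turning circle. There $m\to1-|z-C|<0$, so Lemma 3(b) applies for $l'\in(l_*,l)$. This gives $\limsup A(\tau)\le a(\tau)$.

For the lower bound, take $l'<l$ with $V(b(\tau);\mu,l')\le A(\tau)+o(1)$. Play a nearly optimal pursuer against the evader of Lemma 5(b). The evader's total displacement tends to zero, and $D(\tau_e)>\pi$. Along a subsequence, the pursuer's paths therefore converge to a path of curvature at most one that ends at $c(\tau)$. Its length $T$ satisfies $\pi\le T\le\liminf A(\tau)$. Let $t_0$ be the duration of its initial hard right turn.

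If $t_0\ge\tau$, the path makes a closed loop after time $\tau$. Such a loop has length at least $2\pi$, because the chord of an arc of length $\ell<2\pi$ projects to at least $2\sin(\ell/2)$ on its middle tangent. So $T\ge\tau+2\pi\ge a(\tau)$.

If $t_0<\tau$, the target lies strictly inside the right turning circle just after $t_0$, since $\frac d{dt}|z-C|^2=-2(1-u)y$ when $v=0$. A shortest path to such a point turns left until the point reaches the rear half of that circle, and then turns right [17]. Letting the time decrease to $t_0$ gives $T\ge t_0+a(\tau-t_0)\ge a(\tau)$. ∎

**Remark 2.** By part (b), for fixed $\tau_0\in(0,\pi)$ and $\lambda\in[0,1)$, deception pays for all sufficiently small $\mu$. As $\mu\to0$, the limiting value in Theorem 2 and the regret $R_0$ tend to

$$\tau_0+\min\{j(\tau_0),\ q\,j(\lambda\tau_0)\}\qquad\text{and}\qquad j(\tau_0)\Big(1-\frac{j(\tau_0)}{2\pi}\Big).$$

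The second expression has maximum $\pi/2$. In this regime, an arbitrarily small uncertainty in speed can cost every pursuer almost a quarter of a full turn.

## V. Conclusion and Future Directions

Under Assumption 1, the deception observed in [1] can persist against a pursuer that anticipates it. As the uncertainty in speed vanishes, its effect disappears off the barrier. On the barrier, the game reduces to a stopping game, which we solved. Its solution involves bluffing by the slow evader and, under the conditions of Theorem 2(c) with $qK<J_0$, requires a randomized pursuer.

Three questions remain open. We have not determined the Bayesian value for a fixed positive speed gap. We have a closed form for the jump $J$ only as $\mu\to0$. Finally, for general parameters we proved a strictly positive gain only on an outer arc of the barrier. Extending this to the whole barrier amounts to showing that $g$ is strictly decreasing.
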